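# Descent Conditions Decide the Complexity of Fisher Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which families of utility functions make Fisher market equilibria easy to approximate. The test asks whether, for some exponent $q\in[1,\infty]$ common to the family, each buyer's response to a price change is a descent direction in the $\ell_q$ norm. If so, a randomized algorithm finds an $\varepsilon$-equilibrium in time polynomial in the input size and $1/\varepsilon$. If not, the problem is PPAD-hard once linear utilities are also allowed. No smoothness is assumed. For smooth families the same test characterizes uniqueness of equilibrium. Examples give a sharp threshold for separable utilities and two tractable families whose union is hard.

## 1 Introduction

In a Fisher market, buyers with fixed budgets compete for divisible goods, and the task is to find prices that clear the market. Efficient algorithms are known for homothetic utilities (Eisenberg, 1961; Jain et al., 2005), and under gross substitutability or the law of demand (Codenotti et al., 2005). The problem is PPAD-hard for separable piecewise-linear concave utilities (Chen & Teng, 2009; Vazirani & Yannakakis, 2011), even at constant accuracy (Deligkas et al., 2024). These results treat one class at a time. We know of no general criterion, and of no earlier hardness result for a fixed smooth utility.

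Chen et al. (2017) asked whether some property of a family of utilities separates polynomial time from hardness. They posed the question for exchange markets, where income comes from selling an endowment, and proved that every "non-monotone" family is PPAD-hard when combined with linear utilities. Their criterion does not carry over to fixed budgets: Leontief utilities are non-monotone, yet Leontief Fisher markets are tractable. We answer their question for Fisher markets.

Our starting point comes from differentiable optimization. Gould et al. (2023) studied what is lost when a solution is differentiated as if its constraint were absent. For one linear constraint the missing term has rank one. That term can destroy descent in the worst case even though descent survives on average. A buyer solves a problem with one linear constraint, and a market averages over buyers. So which descent condition must individuals satisfy for every such average to be well behaved?

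## 2 Laws of Demand as Descent Conditions

We treat one smooth buyer, then many, and then arbitrary utilities. Proofs are deferred to the appendix.

A *utility* is a continuous, quasi-concave, locally non-satiated function $U:\mathbb R^k_+\to\mathbb R$. As in Chen et al. (2017), a buyer over a family $\mathcal U$ selects $U\in\mathcal U$, a list of $k$ distinct goods, and units $c_j>0$. She buys only listed goods and values them by $U(x_1/c_1,\dots,x_k/c_k)$. With budget $B>0$ and prices $p$, her problem in her own units is

$$\text{maximize } U(x)\quad\text{subject to}\quad \pi^\top x\le1,\qquad \pi_j=c_jp_j/B. \tag{1}$$

The $n$ goods have supplies $W_l>0$. An *equilibrium* consists of positive prices and optimal bundles that sum to the supply.

Write $u=\log\pi$, let $V(u)$ be the optimal value of (1), and let $s(u)=\pi\circ x$ be the optimal budget shares, where $\circ$ is the entrywise product. If $s$ is differentiable, define the *response matrix*

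$$A(u)=\operatorname{diag}(s)-\mathrm Ds(u)=-\operatorname{diag}(\pi)\,\mathrm Dx(\pi)\operatorname{diag}(\pi). \tag{2}$$

When log prices rise by $v$, demand valued at the old prices falls by $Av$ to first order. Shares sum to one, so $\mathbf 1^\top A=s^\top\ge0$. The classical law of demand is the condition $v^\top Av\ge0$ for all $v$.

### 2.1 Special Case: One Smooth Buyer

We use the following consequence of Lemma A.1 of Gould et al. (2023).

**Proposition 2.1** (Gould et al., 2023). *For $a,c\in\mathbb R^k$ with $k\ge2$, the minimum of $w^\top ac^\top w$ over unit vectors $w$ is $\frac12(a^\top c-\|a\|\|c\|)$.*

Suppose that (1) has an interior solution with multiplier $\mu>0$, near which $U$ is $C^2$ with Hessian $H\prec0$. Holding $\mu$ fixed, and thus ignoring the constraint, gives the approximate response $\widehat A=-\mu\operatorname{diag}(\pi)H^{-1}\operatorname{diag}(\pi)\succ0$. The exact response is

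$$A=\widehat A+\frac{\widehat A\mathbf 1\,(s-\widehat A\mathbf 1)^\top}{\mathbf 1^\top\widehat A\mathbf 1}. \tag{3}$$

Applying Proposition 2.1 to the constraint term recovers a classical criterion.

**Proposition 2.2** (Mitjuschin & Polterovich, 1978). *We have $v^\top Av\ge0$ for all $v$ if and only if*

$$s^\top\widehat A^{-1}s-(\mathbf 1^\top\widehat A\mathbf 1)^{-1}\le4 .$$

A buyer who fails this test need not cause trouble, however, because descent may hold in a different norm.

### 2.2 Special Case: Many Smooth Buyers

For $1\le q<\infty$ let $\varphi_q(v)_l=\operatorname{sign}(v_l)|v_l|^{q-1}$. A square matrix $A$ *obeys the $\ell_q$ law* if

$$\varphi_q(v)^\top Av\ge0\quad\text{for all $v$ with non-zero entries.} \tag{4}$$

In words, $-Av$ is a (weak) descent direction for $\|v\|_q$. The matrix obeys the $\ell_\infty$ law if $A_{ll}\ge\sum_{j\ne l}|A_{lj}|$ for all $l$. These conditions say that $-A$ is dissipative in the sense of Lumer & Phillips (1961). The case $q=2$ is the law of demand. The cases $q=1$ and $q=\infty$ are column and row diagonal dominance, also long used in equilibrium theory (Arrow & Hahn, 1971).

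The response matrix of a market is the budget-weighted sum of those of its buyers. Accordingly, an *assembly* from a set $\mathcal A$ of matrices is a finite sum $K=\sum_iB_iE_iA_iE_i^\top$, where $B_i>0$, $A_i\in\mathcal A$, and the columns of $E_i$ are distinct coordinate vectors.

**Theorem 2.3.** *Let $\mathcal A$ be a set of square matrices with non-negative column sums.*

1. *If all members of $\mathcal A$ obey the $\ell_q$ law for some $q\in[1,\infty]$, then $\|(K+\Lambda)v\|_q\ge(\min_l\Lambda_{ll})\|v\|_q$ for every assembly $K$, positive diagonal $\Lambda$ and vector $v$.*
2. *If there is no such $q$, then $K+\Lambda$ is singular for some assembly $K$ and positive diagonal $\Lambda$.*

The second part is proved by averaging failures of descent over many scales. Its first consequence concerns uniqueness, for which many sufficient conditions are known (Toda & Walsh, 2024). Call a market *anchored* if, in addition to its buyers over $\mathcal U$, every good has a buyer who wants only that good.

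**Proposition 2.4.** *Suppose that all utilities in $\mathcal U$ have unique optimal bundles and $C^1$ shares. Every anchored market over $\mathcal U$ has exactly one equilibrium if and only if the response matrices of $\mathcal U$ obey a common $\ell_q$ law.*

### 2.3 General Case

For any utility, (1) has a unique solution for almost every $u$ (Lemma A.1). We smooth the shares by dispersing units, a device used by Grandmont (1992). For $0<h\le1$, let $\theta\in\mathbb R^k$ have independent entries with density proportional to $\exp(-1/(1-t^2/h^2))$ on $(-h,h)$, and set

$$s^h(u)=\mathbb E\,s(u+\theta),\qquad A^h(u)=\operatorname{diag}(s^h)-\mathrm Ds^h(u).$$

A family *obeys the $\ell_q$ law* if $A^h(u)$ does for all of its members, all $h$ and all $u$. For $C^1$ shares this is the same as asking it of $A(u)$, because $A^h$ is an average of $A$ and tends to $A$ as $h\to0$.

A bundle $x$ is *$\eta$-optimal at $u$* if $\pi^\top x\le e^\eta$ and $U(x)\ge V(u+\eta\mathbf 1)$. It costs at most $e^\eta$ times the budget, and is as good as anything that costs $e^{-\eta}$ times the budget. An *$\varepsilon$-equilibrium* consists of positive prices and $\varepsilon$-optimal bundles such that demand for each good is at most $(1+\varepsilon)W_l$, and $p^\top W$ is at most $1+\varepsilon$ times the total budget.

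Markets are given by rational data and finite descriptions of utilities. A family is *computable* if, given $U$, rational $\pi$ and $\eta$, an $\eta$-optimal bundle can be found in time polynomial in the input length and $1/\eta$.

**Theorem 2.5.** *Let $\mathcal U$ be a family of utilities that contains the linear ones.*

1. *If $\mathcal U$ is computable and obeys the $\ell_q$ law for some $q\in[1,\infty]$, then a zero-error randomized algorithm finds an $\varepsilon$-equilibrium of any Fisher market over $\mathcal U$ in expected time polynomial in the input length and $1/\varepsilon$.*
2. *If $\mathcal U$ obeys no $\ell_q$ law, then finding an $\varepsilon$-equilibrium is PPAD-hard for inverse polynomial $\varepsilon$.*

Linear utilities obey every law (Lemma A.2), so adding them never changes which case applies. The algorithm does not need to know $q$. It can be made deterministic when each buyer lists a bounded number of goods.

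## 3 Examples

### 3.1 Classical Families

Homothetic utilities obey the $\ell_2$ law and gross substitutes obey the $\ell_1$ law (Lemma A.2). For hardness there is a quick test: every law implies $v^\top Av\ge0$ for $v\in\{\pm1\}^k$.

Take $U=x_1+\min(x_2,1)$ at prices $\frac12<\pi_2<\min(\pi_1,1)$. Then $s=(1-\pi_2,\pi_2)$, the rows of $A$ are $s^\top$ and $0$, and $v=(1,-1)$ gives $v^\top Av=1-2\pi_2<0$. So this one utility, together with linear ones, is PPAD-hard, in agreement with the known piecewise-linear results.

### 3.2 Smooth Separable Utilities

Let $U=\sum_jU_j(x_j)$, where each $U_j$ is $C^2$ on $(0,\infty)$ with $U_j'>0$. Its relative risk aversions are $r_j=-x_jU_j''/U_j'$. If $U$ is $-\infty$ somewhere on the boundary, we represent the same preferences by $e^U$.

**Proposition 3.1.** *Let $0<r_-\le r_+$. If $\sqrt{r_+}-\sqrt{r_-}\le2$, then every separable utility with all $r_j\in[r_-,r_+]$ obeys the $\ell_2$ law. Otherwise the two-good utility with $r_1\equiv r_-$ and $r_2\equiv r_+$ obeys no $\ell_q$ law.*

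The first half follows directly from Proposition 2.2. The second shows that the bound is an exact complexity threshold. For instance, for rational $r>0$, markets with linear buyers and the utility $\log x_1-x_2^{-r}$ are tractable when $r\le8$ and PPAD-hard when $r>8$. Letting $r_-\to0$ shows that the familiar bound $r_j\le4$ cannot be relaxed.

### 3.3 Exponents Other Than Two

**Proposition 3.2.** *For each $1<q<\infty$ there is a family of two-good utilities with smooth shares that obeys the $\ell_q$ law and no other. It is computable when $q$ is rational.*

Thus the classical conditions $q\in\{1,2,\infty\}$ do not exhaust the tractable families. Moreover, two of these families with different rational exponents, each taken with linear utilities, are tractable separately and PPAD-hard together.

## 4 Discussion

The budget constraint adds a rank-one term to each buyer's response. Fisher markets over a family are tractable when these terms preserve descent in a common $\ell_q$ norm, and are PPAD-hard otherwise. The classification has limits. As in Chen et al. (2017), the hardness proof uses linear buyers. The algorithm is randomized in general, and its running time is polynomial in $1/\varepsilon$. We leave open whether $\log(1/\varepsilon)$ is achievable for every $q$.

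## A Proofs and Derivations

A matrix is $P$ if all its principal minors are positive, and $P_0$ if they are all non-negative. We use three standard facts.

- **(P1)** For diagonal $\Lambda$, $\det(K+\Lambda)=\sum_J\det K_{JJ}\prod_{l\notin J}\Lambda_{ll}$. Hence adding a positive diagonal matrix to a $P_0$ matrix gives a $P$ matrix.
- **(P2)** If $K$ is $P$, there is $\kappa>0$ such that $\max_lw_l(Kw)_l\ge\kappa\|w\|^2$ for all $w$ (Fiedler & Pták, 1962, and compactness).
- **(P3)** Let $F$ be $C^1$ on an open rectangle, with $\mathrm DF$ everywhere $P_0$. For $p\ne p'$ there is an index $l$ with $p_l\ne p'_l$ and $(p_l-p_l')(F_l(p)-F_l(p'))\ge0$ (Moré & Rheinboldt, 1973, extending Gale & Nikaido, 1965).

### A.1 Derivation of Equation 3 and Proof of Proposition 2.2

Differentiating $\nabla U=\mu\pi$ and $\pi^\top x=1$ gives $H\,\mathrm dx=\mu\,\mathrm d\pi+\pi\,\mathrm d\mu$ and $\pi^\top\mathrm dx=-x^\top\mathrm d\pi$. Eliminating $\mathrm d\mu$,

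$$\mathrm Dx=\mu H^{-1}-\frac{H^{-1}\pi\,(\mu H^{-1}\pi+x)^\top}{\pi^\top H^{-1}\pi}.$$

Substituting into (2) gives (3).

The proposition is trivial for $k=1$. Otherwise put $a=\widehat A^{1/2}\mathbf 1$, $b=\widehat A^{-1/2}s$, $w=\widehat A^{1/2}v$ and $\alpha=\|a\|^2$. Then $a^\top b=1$ and

$$v^\top Av=w^\top\big(I+a(b-a)^\top/\alpha\big)w.$$

By Proposition 2.1 this form is non-negative exactly when $\alpha+1\ge\sqrt\alpha\,\|b-a\|$. Squaring, and using $\|b-a\|^2=\|b\|^2-2+\alpha$, gives $\|b\|^2-1/\alpha\le4$. ∎

### A.2 Proof of Theorem 2.3

**Part 1.** Each law is preserved by embedding and by positive combinations, so $K$ obeys it. For finite $q$ and $v$ with non-zero entries,

$$\varphi_q(v)^\top(K+\Lambda)v\ge(\min_l\Lambda_{ll})\|v\|_q^q .$$

Hölder's inequality and continuity give the claim. For $q=\infty$, use row dominance at an index where $|v_l|$ is largest.

**Part 2.** We use the theorem of Pólya (1928): if a real form $F(X,Y)$ is positive on the segment $\{X,Y\ge0,\ X+Y=1\}$, then all coefficients of $(X+Y)^{N}F$ are positive for large $N$. A similar passage from inequalities for every exponent to one finite construction occurs in catalytic majorization (Turgut, 2007).

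For $A\in\mathcal A$ and $v$ with non-zero entries, define for real $q$

$$f(q)=\sum_l\gamma_l|v_l|^q,\qquad\gamma_l=(Av)_l/v_l .$$

Say that $(A,v)$ *covers* $q$ if $f(q)<0$. Say that it covers $+\infty$ (respectively $-\infty$) if $|v_l|$ has a unique largest (respectively smallest) entry and $\gamma_l<0$ there. Each pair covers an open subset of $[-\infty,\infty]$. Every point is covered by some pair:

- For $1\le q<\infty$, $f(q)$ is the left side of (4), which fails for some pair.
- For $q=\infty$, take a row $l$ that violates dominance. Put $v_l=1$ and $|v_j|=1-\eta$ for $j\ne l$, with $A_{lj}v_j\le0$ and $\eta$ small.
- For $-\infty\le q<1$, note that some $A\in\mathcal A$ has a row with $c=\sum_{j\ne l}|A_{lj}|>0$. Otherwise all members would be non-negative diagonal matrices and would obey every law. Put $v_l=\eta$ and $|v_j|=1$ for $j\neq l$, with $A_{lj}v_j\le0$. Then $\gamma_l=A_{ll}-c/\eta$ while the other $\gamma_j$ stay bounded, so the pair covers $q$ for small $\eta$.

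After small perturbations, every $|v_l|$ is a rational power of $2$. By compactness finitely many pairs $(A_i,v^i)$ cover $[-\infty,\infty]$. After rescaling each $v^i$, there is $\rho>1$ such that $|v^i_l|=\rho^{a_{il}}$, where the integers $a_{il}$ have minimum $0$ and maximum $n_i$ over $l$. Define

$$g_i(X,Y)=\sum_l\gamma_{il}X^{a_{il}}Y^{n_i-a_{il}} .$$

The substitution $X/Y=\rho^q$ shows that at every point of the segment, endpoints included, some $g_i$ is negative. Hence $\sum_i\max(-g_i,0)\,g_i<0$ on the segment.

Let $Q_i$ be the homogeneous Bernstein polynomial of degree $N-n_i$ for $\max(-g_i,0)$. It has non-negative coefficients and converges uniformly to that function. So $F=\sum_iQ_ig_i$ is negative on the segment for large $N$. Apply Pólya's theorem to $-F$ and absorb the power of $X+Y$ into the $Q_i$, increasing $N$. All coefficients $F_b$ of $X^bY^{N-b}$, $0\le b\le N$, are now negative.

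Let $k$ be the largest size of an $A_i$. Take coordinates $(b,\sigma,j)\in\{0,\dots,N\}\times\{\pm1\}\times\mathbb Z_k$ and put $z_{(b,\sigma,j)}=\sigma\rho^b$. For each non-zero term $B\,X^aY^{N-n_i-a}$ of $Q_i$, each sign $\sigma$ and each $r\in\mathbb Z_k$, include a copy of $A_i$ with weight $B$, placing its index $l$ at

$$\big(a+a_{il},\ \sigma\operatorname{sign}v^i_l,\ l+r\big).$$

These coordinates are distinct, and on them $z$ equals $\sigma\rho^av^i$. So in the resulting assembly $K$, the copy contributes $B\gamma_{il}$ to the ratio $(Kz)/z$ at its $l$-th coordinate. Given $(b,\sigma',j)$, each triple $(i,a,l)$ with $a+a_{il}=b$ reaches it for exactly one $(\sigma,r)$. The total ratio there is therefore $F_b$. Taking the corresponding entry of $\Lambda$ to be $-F_b>0$ gives $(K+\Lambda)z=0$. ∎

### A.3 Proof of Proposition 2.4

In an anchored market let $\sigma(u)$ be the vector of total spending at log prices $u$. Its entries lie between positive constants. Equilibria are the zeros of $\Phi(u)=u+\log W-\log\sigma(u)$. This map differs from the identity by a bounded map, so it is proper and has degree one. Also

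$$\mathrm D\Phi=\operatorname{diag}(\sigma)^{-1}(K+\Lambda), \tag{5}$$

where $K$ is the assembly of the buyers over $\mathcal U$ and $\Lambda$ holds the budgets of the single-good buyers.

Under a common law, (5) is non-singular everywhere by Theorem 2.3. A proper local diffeomorphism of $\mathbb R^n$ is bijective (Hadamard's theorem), so $\Phi$ has exactly one zero.

Without a common law, Theorem 2.3 and (P1) give an assembly $K$ with a negative principal minor. Choosing $\Lambda$ small on the indices of that minor and large elsewhere makes $\det(K+\Lambda)<0$. Choose budgets and units that realize $K$ at $p=\mathbf 1$, and set supply equal to demand there. Then $u=0$ is a zero of index $-1$. Since the degree is one, there is another zero. ∎

### A.4 Two Lemmas on Smoothing

We use two observations. First, by non-satiation, a bundle with $U(x)\ge V(u)$ costs at least $1$ at log prices $u$. Second, a bundle that is $\eta$-optimal at $u$ is $(\eta+\eta')$-optimal at every point within $\ell_\infty$ distance $\eta'$ of $u$.

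**Lemma A.1.** *Problem (1) has a unique solution for almost every $u$. Moreover, let $0<\eta\le h\le1$, and let $\tilde u$ and $x$ be measurable functions of $\theta$ such that $\|\tilde u-u-\theta\|_\infty\le\eta$ and $x$ is $\eta$-optimal at $\tilde u$. Then, for an absolute constant $C$,*

$$\big\|\mathbb E[e^{\tilde u}\circ x]-s^h(u)\big\|_\infty\le Ck\sqrt\eta/h .$$

*Proof.* The function $V$ is continuous, non-increasing, and strictly decreasing along $\mathbf 1$. Fix $j$, let $\mathbf e_j$ be the $j$-th coordinate vector, and put $\rho=\sqrt\eta$. For each $z$ there are unique $a_\pm(z)\in[0,\rho]$ with $V(z\pm\rho\mathbf e_j\mp a_\pm\mathbf 1)=V(z)$.

Let $x$ be any $2\eta$-optimal bundle at $u+\theta$. Put $y=e^{u+\theta}\circ x$ and $z=u+\theta+2\eta\mathbf 1$. Since $U(x)\ge V(z)$, the first observation gives

$$e^{2\eta\mp a_\pm(z)}\big(\mathbf 1^\top y+(e^{\pm\rho}-1)y_j\big)\ge1 .$$

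As $\mathbf 1^\top y\le e^{2\eta}$, Taylor expansion yields an absolute constant $C'$ with

$$a_+(z)/\rho-C'\rho\ \le\ y_j\ \le\ a_-(z)/\rho+C'\rho . \tag{6}$$

Now let $G_c=\{z:V(z+\rho\mathbf e_j-c\mathbf 1)<V(z)\}$. With brackets denoting indicators,

$$a_+(z)=\int_0^\rho[z\in G_c]\,\mathrm dc,\qquad a_-(z)=\int_0^\rho[z-\rho\mathbf e_j+c\mathbf 1\in G_c]\,\mathrm dc .$$

Shifting $\theta$ by $c\mathbf 1-\rho\mathbf e_j$ changes its law by $O(k\rho/h)$ in total variation. So the interval (6) has expected length $O(k\rho/h)$.

The interval contains the $j$-th share of every optimal bundle at $u+\theta$. Letting $\eta\to0$ proves uniqueness almost everywhere. For the second claim, the given $x$ is $2\eta$-optimal at $u+\theta$, so $y_j$ and $s_j(u+\theta)$ both lie in (6), and $e^{\tilde u_j}x_j=y_j+O(\eta)$. ∎

**Lemma A.2.** *(a) If all $A^h(u)$ have non-positive off-diagonal entries, then $U$ obeys the $\ell_1$ law. (b) If $U$ is homothetic, or if all $A^h(u)$ are symmetric, then $U$ obeys the $\ell_2$ law. (c) Linear utilities obey every law.*

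*Proof.* (a) Column sums are non-negative, so the columns are diagonally dominant. This gives (4) for $q=1$.

(b) In both cases $s^h$ is constant along $\mathbf 1$. In the symmetric case this is because $\mathbf 1^\top\mathrm Ds^h=0$. By upper hemicontinuity of demand, $s^h\to s$ wherever the solution is unique. Hence $x(c\pi)=x(\pi)/c$ whenever both solutions are unique.

Let $G$ be the set of $\pi$ such that the solution is unique at $\pi$ and at almost every positive multiple of $\pi$. It has full measure. Take $\pi,\pi'\in G$. For almost every $c>\pi^\top x(\pi')$, the bundle $x(c\pi')=x(\pi')/c$ costs less than $1$ at $\pi$. So $x(\pi)$ is strictly better, which forces $c\,\pi'^\top x(\pi)>1$. Thus $\pi^\top x(\pi')$ and $\pi'^\top x(\pi)$ have product at least $1$, and hence sum at least $2$. That is,

$$(\pi-\pi')^\top\big(x(\pi)-x(\pi')\big)\le0 .$$

The smoothed demand $\mathbb E[e^\theta\circ x(e^\theta\circ\pi)]$ inherits this inequality at all pairs of prices. Differentiating gives $v^\top A^hv\ge0$.

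(c) In suitable units $s$ is the gradient of $\min_ju_j$. So $A^h$ is symmetric with non-positive off-diagonal entries and row sums $s^h$. Its rows are therefore dominant, and for finite $q$, writing $\varphi=\varphi_q(v)$,

$$\varphi^\top A^hv=\sum_ls^h_l\varphi_lv_l+\sum_{l<j}|A^h_{lj}|(\varphi_l-\varphi_j)(v_l-v_j)\ge0. \qquad∎$$

### A.5 Proof of Theorem 2.5, Part 1

Assume $\varepsilon\le1$. Rescale so that all supplies and the total budget equal $1$, and put $h=\varepsilon/10$ and $\gamma=h/n$. Let $\sigma(u)$ be total spending at log prices $u$ when every buyer uses $s^h$ in place of $s$. Define

$$\Phi(u)=u-\log(\gamma\mathbf 1+\sigma(u)),\qquad E(u)=\tfrac12\|\Phi(u)\|_2^2 .$$

As in (5), $\mathrm D\Phi=\operatorname{diag}(\gamma\mathbf 1+\sigma)^{-1}(K+\gamma I)$ for an assembly $K$. By Theorem 2.3 and comparison of the $\ell_q$ and $\ell_2$ norms, its singular values are at least $\nu=\gamma/(2\sqrt n)$. This gives the inequality of Polyak (1963), $\|\nabla E\|^2\ge2\nu^2E$.

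The first and second partial derivatives of $s^h$ are $O(1/h)$ and $O(1/h^2)$, because they can be placed on the density. So those of $\Phi$ are polynomially bounded, as is $E(0)$. Hence some polynomial $L$ bounds both $2\|\nabla E\|$ and $\|\nabla^2E\|$ within distance one of $\{E\le E(0)\}$. If $\|g-\nabla E(u)\|\le\frac12\|\nabla E(u)\|$ at a point $u$ of that set, then

$$E(u-g/L)\le E(u)-\frac{\|\nabla E\|^2-\|g-\nabla E\|^2}{2L}\le\Big(1-\frac{\nu^2}{2L}\Big)E(u).$$

Start from $u=0$. At each step estimate $\|\Phi\|_2$ to within $h/4$, and stop if the estimate is at most $3h/4$. Before stopping we have $\|\nabla E\|\ge\nu h/2$, so $g$ is needed only to inverse polynomial accuracy. The method stops after polynomially many steps, with $\|\Phi\|_2\le h$.

Finite differences reduce all these computations to estimating $\sigma$ with inverse polynomial error. To do that, sample $\theta$ for each buyer, round her perturbed prices to rationals, and compute an $\eta$-optimal bundle. By Lemma A.1 and Hoeffding's inequality, inverse polynomial $\eta\le h$ and polynomially many samples make all estimates accurate with probability at least $1/2$. If buyers list boundedly many goods, we can instead sum over a grid of values of $\theta$.

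At the final point put $p=e^u$. Estimate $\sigma$ once more, to within $\gamma$, and give each buyer the average of her sampled bundles. Each sample is $3h$-optimal at $p$, and by quasi-concavity so is the average. Demand for good $l$ is at most $e^{2h}(\sigma_l+\gamma)/p_l\le e^{3h}$, and $\sum_lp_l\le e^h(1+n\gamma)\le e^{2h}$. Rounding $p$ to rationals within a factor $e^{h}$ gives an $\varepsilon$-equilibrium.

Approximate optimality holds whatever the samples are, and the other conditions can be checked exactly. So we may cap the number of steps and restart on failure. ∎

### A.6 Proof of Theorem 2.5, Part 2

We reduce from Pure-Circuit. An instance consists of nodes and gates on distinct nodes, with every node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node so that:

- a NOT gate with a Boolean input outputs its negation;
- a NOR gate outputs $0$ if either input is $1$, and $1$ if both are $0$;
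- a PURIFY gate has two outputs, at least one of them Boolean, and copies a Boolean input to both.

This problem is PPAD-complete even when every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3). Confining prices with auxiliary buyers follows the price-regulating markets of Chen & Teng (2009) and Chen et al. (2017).

We first work with *smoothed buyers*. Such a buyer spends $Bs^h(\bar u+\log p)$ on her listed goods, for some $U\in\mathcal U$ and any chosen $B$, $h$ and $\bar u$. Every assembly of the matrices $A^h(u)$ is the response matrix at $p=\mathbf 1$ of finitely many smoothed buyers. We build two kinds of gadget. Their goods are labeled *terminal*, *internal* or *pinned*, and carry numbers $R_l$ called *anchors*.

**Step 1: the node gadget.** By Theorem 2.3 and (P1), there is a group of smoothed buyers with total budget $1$ whose response matrix $K(p)$ is not $P_0$ at $p=\mathbf 1$. Let $X(p)$ be their demand. Define

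$$\lambda(p)=\min\{\lambda\ge0:K(p)+\lambda I\text{ is }P_0\},\qquad\lambda^*=\sup_{p>0}\lambda(p)\in(0,\infty].$$

Choose $\bar p$ so that $\bar\lambda=\lambda(\bar p)>0$ satisfies

$$\bar\lambda>1\ \text{ if }\lambda^*>1,\qquad\lambda^*(1-\bar\lambda)<\bar\lambda\ \text{ if }\lambda^*\le1. \tag{7}$$

Shifting the offsets $\bar u$, we may take $\bar p=\mathbf 1$. Give each good the anchor $\bar\lambda$.

The matrix $K(\mathbf 1)+\bar\lambda I$ is $P_0$ but, by minimality of $\bar\lambda$, not $P$. Take an inclusion-minimal index set $J$ whose principal minor vanishes. Make one good of $J$ the terminal, the rest of $J$ internal, and all other goods pinned. The internal block is then $P$ (or empty), and eliminating it leaves Schur complement zero at the terminal.

**Step 2: links.** A *link* is a finite group of smoothed buyers with two terminals, both of anchor zero, such that:

- every other good has a positive anchor, at least twice the total budget of the buyers who list it;
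- the internal block of $K(\mathbf 1)+\operatorname{diag}(R)$ is $P$.

Delete the pinned rows and columns of this matrix and eliminate the internal block, leaving a $2\times2$ Schur complement $S$. The *value* of the link is $(-S_{12},-S_{21})$. We claim that every pair in $\mathbb R^2$ is a value.

Values are closed under positive scaling (scale budgets and anchors), swapping (exchange the terminals), and addition (identify the terminals of two links). They are also closed under entrywise products. To see this, join two links in series and make the shared good internal with a large anchor $R$. The new internal block is $P$ for large $R$, since each principal minor containing that good is affine in $R$ with positive slope. The new value is $(xx',yy')/(R+S_{22}+S'_{11})$, where $(x,y)$ and $(x',y')$ are the old values.

A single buyer of unit budget, with terminals $l,j$ and all other goods pinned, has value $(-A^h_{lj},-A^h_{jl})$. The $\ell_1$ law fails, so by Lemma A.2(a) some value $(x,y)$ has $x<0$. Then one of $(xy,xy)$ and $(x+y,x+y)$ is negative, so $(-1,-1)$ is a value. The values therefore form a linear subspace containing $(1,1)$. The $\ell_2$ law fails, so by Lemma A.2(b) some value has $x\ne y$. This proves the claim.

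Fix two links with values $(1,0)$ and $(-1,0)$.

**Step 3: the market.** Give each circuit node $i$ its own node gadget, whose terminal we also call $i$. Define an affine function $g_i$ from the gate that outputs $i$:

- for NOT with input $j$, $g_i=-v_j$;
- for NOR with inputs $j,j'$, $g_i=-v_j-v_{j'}-1$;
- for the two outputs of PURIFY with input $j$, $g_i=v_j+\frac12$ and $g_{i'}=v_j-\frac12$.

For each term $\pm v_j$ of $g_i$, attach a copy of the link of value $(\pm1,0)$ with first terminal $i$ and second terminal $j$, scaled by a small constant $a>0$. Subtract from each terminal's anchor the diagonal Schur complement entries of its attached links. These anchors become $\bar\lambda+O(a)>0$.

Let $M$ be the total response matrix at $p=\mathbf 1$ plus $\operatorname{diag}(R)$. Put $b_i=a\,g_i(0)$ at terminals and $b_l=0$ elsewhere. By construction,

$$\text{if } v=0\text{ on pinned goods and }Mv=0\text{ on internal goods, then }(b-Mv)_i=a\,g_i(v)\text{ at each terminal.} \tag{8}$$

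The two conditions in (8) determine the internal entries of $v$ from the terminal entries, gadget by gadget. Let $\beta$ be an integer that bounds the internal entries in absolute value whenever the terminal entries lie in $[-2,2]$. It does not depend on $a$ or on the circuit. Put $\beta_l=1$, $\beta$ and $0$ for terminal, internal and pinned goods respectively.

Let $\delta>0$ be a small rational, chosen after $a$. Let $Y(p)$ be the total demand of all smoothed buyers. Give good $l$ the supply $W_l=Y_l(\mathbf 1)+R_l-\delta b_l$. Add a reference good $0$ and, for each $l\neq 0$, two linear buyers:

- a *ceiling buyer* with budget $R_l$ and utility $x_0+(1+\delta\beta_l)x_l$;
- a *floor buyer* with budget $2W_l$ and utility $x_0+(1-\delta\beta_l)x_l$.

Good $0$ has supply $\Omega$, and one more buyer with budget $\Omega$ wants only that good. Here $\Omega$ is $\delta^{-2}$ times the sum of all other budgets, rounded up. Put $\varepsilon=\delta^4/(4B_{\rm tot})$, where $B_{\rm tot}$ is the total budget.

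Finally, replace each smoothed buyer by finitely many actual buyers. Round $\bar u+\theta$ to a fine finite set of points whose exponentials are rational, and divide her budget according to the probabilities of those points. Round budgets and supplies to nearby rationals. By Lemma A.1 we can arrange that, at all prices and for all $\varepsilon$-optimal bundles, this changes spending on each good and its supply by $O(\delta^2)$.

All data except $\Omega$ and $\varepsilon$ come from a finite list that depends only on $\mathcal U$. So the market is built in polynomial time, and $1/\varepsilon$ is linear in the number of nodes. Constants in $O(\cdot)$ below do not depend on the circuit or on $\delta$.

**Step 4: prices are confined.** Take an $\varepsilon$-equilibrium, and let $\sigma_l$ be the money spent on good $l$. Every buyer spends at least $e^{-\varepsilon}$ times her budget, so $\sum_l(p_lW_l-\sigma_l)\le2\varepsilon B_{\rm tot}$. Each term of this sum is at least $-\varepsilon p_lW_l$. Hence

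$$|p_lW_l-\sigma_l|\le4\varepsilon B_{\rm tot}=\delta^4\quad\text{for all }l. \tag{9}$$

For good $0$ this gives $|p_0-1|\le2\delta^2$.

Consider a linear buyer with threshold $t=1\pm\delta\beta_l$. If $|p_l-t|>5\delta^2$, the ratio of her worse to her better utility per unit of money is at most $1-\delta^2$. Since $\varepsilon\le\delta^4$, she then spends her budget on $l$, up to $O(\delta^2)$, if $p_l<t$, and spends $O(\delta^2)$ on $l$ if $p_l>t$.

If $p_l<1-\delta\beta_l-5\delta^2$, the floor buyer alone violates (9). This bounds prices from below.

Call $l\ne0$ *high* if $p_l>1+\delta\beta_l+5\delta^2$. Both linear buyers then spend $O(\delta^2)$ on $l$. A non-terminal good of a link cannot be high, since (9) would give $R_l\le R_l/2+O(\delta^2)$.

Suppose that a node gadget has high goods. The attached links have total budget $O(a)$. So for each high good $l$ of the gadget, dividing (9) by $p_l>1$ gives

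$$1/p_l\ \ge\ X_l(p)\ \ge\ X_l(\mathbf 1)+\bar\lambda-O(a+\delta), \tag{10}$$

with a constant independent of $a$. The first inequality holds because the gadget's smoothed buyers have total budget $1$. If $\bar\lambda>1$, then (10) is impossible for small $a$ and $\delta$.

Otherwise $\lambda^*\le1$. The map $F_l(p)=-X_l(p)-\lambda^*/p_l$ has Jacobian

$$\operatorname{diag}(p)^{-1}\big(K(p)+\lambda^*I\big)\operatorname{diag}(p)^{-1},$$

which is $P_0$ for all $p>0$. Let $p'$ be the gadget's price vector with its high entries reset to $1$, so that $p'=\mathbf 1+O(\delta)$. By (P3), some high good $l$ satisfies

$$X_l(p)+\lambda^*/p_l\le X_l(p')+\lambda^*=X_l(\mathbf 1)+\lambda^*+O(\delta).$$

Combining this with (10),

$$\bar\lambda\le\lambda^*(1-1/p_l)+O(a+\delta)\le\lambda^*(1-\bar\lambda)+O(a+\delta).$$

This contradicts (7) for small $a$ and $\delta$. So no good is high. From now on $a$ is fixed.

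**Step 5: decoding.** Write $p_l=1+\delta v_l$ for $l\ne0$. By Step 4, $|v_l|\le\beta_l+5\delta$. With $f=b-Mv$, Taylor expansion gives

$$Y_l(p)+R_l/p_l-W_l=\delta f_l+O(\delta^2).$$

If $v_l<\beta_l-5\delta$, the ceiling buyer spends $R_l+O(\delta^2)$ on $l$. If $v_l>-\beta_l+5\delta$, the floor buyer spends $O(\delta^2)$ on it. So (9) implies

$$v_l<\beta_l-5\delta\ \Rightarrow\ f_l\le O(\delta),\qquad v_l>-\beta_l+5\delta\ \Rightarrow\ f_l\ge-O(\delta). \tag{11}$$

Let $v^*$ agree with $v$ on terminals and satisfy the two conditions in (8), and put $w=v^*-v$. Let $I$ be the set of internal goods of one gadget. Pinned entries of $v$ are $O(\delta)$, so $f_I=M_{II}w_I+O(\delta)$. Since $|v_l^*|\le\beta$ and $f$ is bounded, (11) gives $w_lf_l\le O(\delta)$ for each $l\in I$. By (P2), $w_I=O(\sqrt\delta)$. Then (8) yields

$$f_i=a\,g_i(v)+O(\sqrt\delta)\quad\text{at every terminal } i.$$

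For small $\delta$, (11) now shows that $g_i(v)\ge\frac14$ implies $v_i\ge0.9$, and $g_i(v)\le-\frac14$ implies $v_i\le-0.9$.

Assign $1$ to node $i$ if $v_i\ge0.9$, assign $0$ if $v_i\le-0.9$, and assign $\bot$ otherwise. Whenever the inputs of a gate force an output to be $1$, its function is at least $0.4$. Whenever they force it to be $0$, its function is at most $-0.4$. For PURIFY, one of $v_j\pm\frac12$ always has absolute value at least $\frac12$, so one output is Boolean. Every gate is therefore satisfied. ∎

### A.7 Proof of Proposition 3.1

Since $r_j\ge r_->0$, marginal utility is infinite at zero. So the optimum is interior and the shares are $C^1$. The optimality conditions give $\widehat A=\operatorname{diag}(s_j/r_j)$. Put $\alpha=\sum_js_j/r_j$. Averaging the inequality $r_j+r_-r_+/r_j\le r_-+r_+$ with weights $s_j$ gives the bound of Shisha & Mond (1967),

$$\sum_js_jr_j-\frac1\alpha\le r_-+r_+-r_-r_+\alpha-\frac1\alpha\le\big(\sqrt{r_+}-\sqrt{r_-}\big)^2 .$$

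Proposition 2.2 now proves the first claim.

For the second, take $U_1'=x_1^{-r_-}$, $U_2'=x_2^{-r_+}$ and $v=(1,-1)$. Put $d=s_1/r_--s_2/r_+$. By (3), $\alpha\,v^\top Av=\alpha^2-d^2+d(s_1-s_2)$, which expands to

$$r_-r_+\,\alpha\,v^\top Av=\big(\sqrt{r_+}\,s_1-\sqrt{r_-}\,s_2\big)^2+\Big(4-\big(\sqrt{r_+}-\sqrt{r_-}\big)^2\Big)s_1s_2 .$$

Every positive bundle is optimal at some prices. Since $r_+>4$, the ratio $s_1/s_2=x_1^{1-r_-}x_2^{r_+-1}$ takes every positive value. We can thus make the square vanish, leaving $v^\top Av<0$. As $v$ is a sign vector, every law fails. ∎

### A.8 Proof of Proposition 3.2

Let $\bar s=(\frac13,\frac23)$, $t=(1,2^{q-1})/(1+2^{q-1})$ and $A^\circ=t\bar s^\top$. For $1<r<\infty$, the quantity $\varphi_r(v)^\top A^\circ v$ has the sign of

$$\big(v_1+2^{(q-1)/(r-1)}v_2\big)(v_1+2v_2).$$

This is always non-negative exactly when $r=q$. The $\ell_1$ law fails at $v=(3,-1)$, and the $\ell_\infty$ law fails in the first row.

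The matrix $\operatorname{diag}(\bar s)-A^\circ$ has zero column sums, so its rows are $g^\top$ and $-g^\top$ for some $g$. For $\tau\in\{\frac14,\frac15,\dots\}$ define

$$s_1(u)=\tfrac13+\tau\tanh\big((1-3\tau)\,g^\top u/\tau\big),\qquad s_2=1-s_1 .$$

Then $A(u)=\omega A^\circ+\operatorname{diag}(s-\omega\bar s)$ with $0<\omega\le1-3\tau$. The diagonal term is positive, because $s_l>\bar s_l-\tau\ge(1-3\tau)\bar s_l$. So $A(u)$ obeys the $\ell_q$ law and has positive determinant.

For two goods, $\det A$ is the Slutsky substitution coefficient and Slutsky symmetry is automatic. By classical integrability (Mas-Colell et al., 1995, Section 3.H), smooth two-good shares that are bounded away from zero and have $\det A>0$ come from an increasing, continuous, quasi-concave utility. For rational $q$, rounding the explicit demand upward gives $\eta$-optimal bundles in polynomial time.

Finally, $A(0)\to A^\circ$ as $\tau\to0$. Each law is a closed condition, so the family obeys no law other than $\ell_q$. ∎
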